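# The Worst-Case Error of Quadratic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization (QMF) fits points in $\mathbb R^D$ by the image of a quadratic map of $d$ latent variables. We ask how much accuracy the quadratic terms can guarantee. Let $c=D-d\ge1$. We prove that the largest relative squared error of unregularized QMF, over all data matrices, lies between $1/e$ and $128$ times $(c/D)\,4^{-d/c}$. The constant $1/e$ is asymptotically exact when $c\to\infty$ and $d/c\to\infty$. For principal component analysis (PCA), the corresponding error is $c/D$. Our upper bounds concern the infimum of the loss, and come from quadratic maps with unbounded coefficients that degenerate into exponentially many linear subspaces. We also show that, for $m$ independent samples from any Gaussian distribution, the expected error of QMF is at least that of PCA with $\lceil 3.5d+9D(d+1)(d+2)/m\rceil$ components. The constant $3.5$ cannot be lowered below $2.3$.

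## 1 Introduction

The error of linear matrix factorization is completely understood. For a data matrix $X=[x_1,\dots,x_m]\in\mathbb R^{D\times m}$, let $L_k(X)$ be the least sum of squared distances from the columns to an affine subspace of dimension at most $k$. This is the error of PCA. It equals the sum of the squared singular values of the centered matrix beyond the $k$-th.

To account for curvature in manifold learning, Zhai, Chen and Sun [1] introduced quadratic matrix factorization (QMF). Let $\xi(\tau)$ list the $r=(d+1)(d+2)/2$ monomials of degree at most two in $\tau\in\mathbb R^d$. For $\Phi=[\tau_1,\dots,\tau_m]$, put $T(\Phi)=[\xi(\tau_1),\dots,\xi(\tau_m)]$. The error of QMF is

$$
Q_d(X)=\inf_{R\in\mathbb R^{D\times r},\ \Phi\in\mathbb R^{d\times m}}\|X-RT(\Phi)\|_{\rm F}^2 . \tag{1}
$$

The normalization of $\Phi$ used in [1] does not change this infimum when $m>d$.

Proposition 5 of [1] shows that the optimal quadratic fit, even with regularization, is never worse than the linear one. In the other direction, a quadratic surface lies in an affine space of dimension $r-1$ [4, 5]. Hence

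$$
L_{d(d+3)/2}(X)\le Q_d(X)\le L_d(X). \tag{2}
$$

To measure how far the guarantee of [1] can be improved, write $c=D-d\ge1$ and define

$$
W(D,d)=\sup_{m\ge1}\ \sup_{0\ne X\in\mathbb R^{D\times m}}\frac{Q_d(X)}{\|X\|_{\rm F}^2}.
$$

The same quantity for PCA equals $c/D$. From (2) we get $W(D,d)\le c/D$, and no positive lower bound unless $D\ge r$.

This paper has three main results. First, Theorem 5 gives, for all $D>d\ge1$,

$$
\frac1e\cdot\frac cD\,4^{-d/c}\ \le\ W(D,d)\ \le\ 128\cdot\frac cD\,4^{-d/c}. \tag{3}
$$

It also shows that the lower bound is asymptotically attained when $c\to\infty$ and $d/c\to\infty$. Informally, each latent variable supplies one real coordinate and one extra bit, and the $c$ normal directions share the $d$ bits.

Second, Theorem 4 improves the upper bound in (2) for individual matrices. For $D=d+1$ and $d\ge2$, it gives $Q_d(X)\le16\cdot4^{-d}L_{d-1}(X)$ for every $X$, whatever the sample size.

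Third, for Gaussian samples with any covariance, Theorem 10 shows that the lower bound in (2) holds in expectation with $d(d+3)/2$ replaced by $\lceil3.5d+18Dr/m\rceil$. Both terms are necessary, and $3.5$ cannot be lowered below $2.3$.

The lower bounds apply to every fitted pair $(R,\Phi)$, including the output of regularized QMF. The upper bounds concern the infimum (1). They make no claim about a fixed positive penalty or about any algorithm.

### 1.1 Related Work and Paper Organization

Quadratic surfaces are also used in model reduction [2, 3]. Buchfink, Glas and Haasdonk [4] prove the analogue of (2) for Kolmogorov widths and ask how sharp its lower bound is. Schwerdtner and Peherstorfer [5] give the version for data matrices. To our knowledge, the order of $W(D,d)$ has not been determined before.

Our lower bound on $W$ is a tube estimate for an algebraic variety. The general estimates in [6, 7, 8] lose factors depending on the ambient dimension, which we cannot afford. Wang and Li [9] avoid such factors in covering numbers of Veronese images by passing to the complex variety and using Lelong's volume bound. Lemma 6 takes the same route with Gaussian weights, and adds a random-section argument in the spirit of Kane [10].

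Lemma 9 adapts Barvinok's dimension-counting method [11], with Hermite polynomials in place of powers. See [12] for a recent moment method for random tensors. The methods of [9] and [11] already give the order $d$ for the squared Gaussian width of one fixed quadratic surface. Theorem 10 treats a fitted surface and arbitrary covariance, with a leading constant close to the best possible.

Among our constructions, the staircase in Proposition 11 is a classical toric degeneration [13]. The second-moment count in Theorem 8 follows the pattern used for number partitioning and vector balancing [14, 15].

Section 2 develops limits of quadratic surfaces, and Section 3 proves (3) with its sharp constant. Section 4 treats Gaussian data. Section 5 draws consequences for manifold learning, and Section 6 lists open questions. Lemmas and propositions are proved in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $s\circ x$ for the entrywise product. A quadratic map has coordinates of degree at most two. A cone is a set closed under multiplication by all real scalars. The letters $g$ and $G$ denote a real vector and a real matrix with independent $N(0,1)$ entries. Logarithms are natural unless a base is shown.

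For $\sigma\in\mathbb R^b$, put $\theta(\sigma)=\sum_{i=1}^b2^{-i}\sigma_i$. Every number in $[-1,1]$ is within $2^{-b}$ of $\theta(\sigma)$ for some $\sigma\in\{\pm1\}^b$.

## 2 Limits of Quadratic Surfaces

Call a set $S\subseteq\mathbb R^D$ **$d$-attainable** if $Q_d(Y)=0$ for every matrix $Y$ whose columns lie in $S$. Images of quadratic maps on $\mathbb R^d$ are $d$-attainable, and so are their limits.

**Proposition 1.**

1. *Affine images of $d$-attainable sets are $d$-attainable. The product of a $d_1$-attainable set and a $d_2$-attainable set is $(d_1+d_2)$-attainable.*
2. *If $S$ is $d$-attainable, then $Q_d(X)\le\sum_i\operatorname{dist}^2(x_i,S)$.*
3. *If the sets $S_j$ are $d$-attainable and $\operatorname{dist}(y,S_j)\to0$ for each $y\in S$, then $S$ is $d$-attainable.*
4. *If $S\subseteq\mathbb R^D$ is a $d$-attainable cone, then $W(D,d)\le\mathbb E\operatorname{dist}^2(g,S)/D$.*

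A very thin parabola looks like two parallel lines, so one latent variable can encode both a binary choice and a free coordinate. The next two lemmas develop this observation.

**Lemma 2.** *Let $F(q,a,\sigma)$ be a quadratic map on $\mathbb R\times\mathbb R^M\times\mathbb R^b$. Then the following set is $(1+M+b)$-attainable:*

$$
\big\{F(q,q\varepsilon,\sigma):\ q\in\mathbb R,\ \varepsilon\in\{0,1\}^M,\ \sigma\in\{\pm1\}^b\big\}\times\mathbb R^{M+b}.
$$

**Lemma 3.** *The set $\{(x,s\circ x):x\in\mathbb R^N,\ s\in\{\pm1\}^N\}\times\mathbb R$ is $(N+1)$-attainable.*

In Lemma 3 the binary choices act on the free coordinates themselves. This will be needed for the sharp constant. Lemma 2 alone gives the following guarantee.

**Theorem 4.** *For every $X\in\mathbb R^{D\times m}$ and every integer $j$ with $1\le j\le\min\{d/2,\,D-d\}$,*

$$
Q_d(X)\le L_{d+j}(X)+4^{\,2-\lfloor d/j\rfloor}\big(L_{d-j}(X)-L_{d+j}(X)\big).
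$$

*Proof.* Let $l=\lfloor d/j\rfloor\ge2$. Apply Lemma 2 with $M=1$, $b=l-2$ and

$$
F(q,a,\sigma)=a\,(1,\theta(\sigma))+(q-a)\,(\theta(\sigma),1).
$$

It shows that $P\times\mathbb R^{l-1}$ is $l$-attainable, where $P\subset\mathbb R^2$ is the union of the lines spanned by the vectors $(1,\theta(\sigma))$ and $(\theta(\sigma),1)$, for $\sigma\in\{\pm1\}^b$. Dividing $y\ne0$ by its coordinate of larger magnitude shows that $\operatorname{dist}(y,P)\le2^{-b}\|y\|$.

Take the product of $j$ copies of $P\times\mathbb R^{l-1}$ with $\mathbb R^{d-jl}$. By Proposition 1, the set $\mathbb R^{d-j}\times P^j\times\{0\}\subset\mathbb R^D$ is $d$-attainable. Place it in the centered principal coordinates of $X$. The first $d-j$ coordinates incur no error. The next $2j$ incur at most $4^{-b}(L_{d-j}(X)-L_{d+j}(X))$, and the rest incur $L_{d+j}(X)$. ∎

## 3 The Worst-Case Error

**Theorem 5.** *The bounds (3) hold for all $D>d\ge1$, where $c=D-d$. If $c\to\infty$ and $d/c\to\infty$, at any rates, then*

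$$
W(D,d)=\Big(\frac1e+o(1)\Big)\frac cD\,4^{-d/c}.
$$

### 3.1 Bounds in Every Dimension

The lower bound rests on the following estimate.

**Lemma 6.** *Let $V\subseteq\mathbb C^N$ be an irreducible algebraic variety of dimension $n\ge1$ and degree $\Delta$. For every $z>1$,*

$$
\mathbb E\exp\Big(-\frac{z^2-1}{2}\operatorname{dist}^2(g,V)\Big)\le e\,(n+2)^2\,\Delta\,z^{\,n-N}.
$$

*Proof of (3).* If $d<2c$, then $W\le c/D\le16(c/D)4^{-d/c}$. Otherwise, apply Theorem 4 with $j=c$. The upper bound follows from $L_D(X)=0$ and $L_{D-2c}(X)\le(2c/D)\|X\|_{\rm F}^2$.

For the lower bound, put $p=Dr$. Let $V\subseteq\mathbb C^{D\times m}$ be the Zariski closure of the image of $(R,\Phi)\mapsto RT(\Phi)$. It is irreducible, of dimension $n\le dm+p$.

To bound its degree $\Delta$, choose a point where the Jacobian of this map has rank $n$, and choose $n$ parameters whose Jacobian columns are independent there. Suppose $a$ of them belong to $R$ and $b$ to $\Phi$. Freezing the other parameters gives a dominant, generically finite map $\mathbb C^n\to V$. A general affine subspace of codimension $n$ therefore meets $V$ in $\Delta$ points with finite nonempty fibers. Its preimage is defined by $n$ equations, of degree at most one in $a$ variables and at most two in $b$ variables. The multihomogeneous Bézout theorem gives

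$$
\Delta\le\binom na2^b\le(dm+p)^p\,2^{dm}.
$$

Now $Q_d(G)\ge\operatorname{dist}^2(G,V)$. Fix $D$ and $d$, set $z^2=e\,4^{d/c}$, and let $m\to\infty$. Lemma 6 and Jensen's inequality give

$$
(z^2-1)\,\mathbb E\,Q_d(G)\ge cm\log z^2-dm\log4-O(\log m)=cm-O(\log m).
$$

Since $\mathbb E\,Q_d(G)\le Dm\,W(D,d)$, we conclude that $W(D,d)\ge c/(Dz^2)$. ∎

### 3.2 A Matching Construction

The construction has two stages. Lemma 3 turns a data point into many candidate residuals in $\mathbb R^{c+1}$, and a large family of random lines then passes close to one of them. Since the target error is exponentially small, even rare failures could dominate its mean. The next lemma prevents this by adding a deterministic family of lines, at the cost of only $O(\log c)$ latent variables.

**Lemma 7.** *Let $k=c+1$ and $M=1+\lceil\log_2k\rceil$. There is a constant $C=C(c)$ with the following property. For every $b\ge1$ and $B\in\mathbb R^{k\times b}$, there is a finite union $\mathcal L_B\subset\mathbb R^k$ of lines through the origin such that*

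1. *$\mathcal L_B\times\mathbb R^{M+b}$ is $(1+M+b)$-attainable;*
2. *$B\sigma\in\mathcal L_B$ for all $\sigma\in\{\pm1\}^b$;*
3. *$\operatorname{dist}(y,\mathcal L_B)\le C\,2^{-b/c}\|y\|$ for all $y\in\mathbb R^k$.*

**Theorem 8.** *Let $c\ge3$, let $M$ be as in Lemma 7, and put*

$$
\kappa_c=\frac{c+1}{c-2}\cdot4^{(M+4)/c}\cdot\frac2c\,\Gamma\Big(1+\frac c2\Big)^{2/c}.
$$

*There is $d_0(c)$ such that, for every $d\ge d_0(c)$, some $d$-attainable cone $S\subset\mathbb R^{d+c}$ satisfies*

$$
\mathbb E\operatorname{dist}^2(g,S)\le\kappa_c\,c\,4^{-d/c}.
$$

*Proof.* **Step 1: the cone.** Let $k=c+1$ and $N=kn$, where $n$ will be fixed in Step 3. Split the coordinates of $\mathbb R^N$ into $k$ blocks of size $n$. Let $U\in\mathbb R^{k\times N}$ sum each block and divide by $\sqrt n$, so that $UU^T=I_k$. Write $y_s=U(s\circ x)$, and define the cones

$$
S_0=\{x\in\mathbb R^N:\ y_s\in\mathcal L_B\text{ for some }s\in\{\pm1\}^N\},\qquad S=S_0\times\mathbb R^{k+1+M+b}.
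$$

With $d=N+M+b+2$, the cone $S$ lies in $\mathbb R^{d+c}$. We claim that it is $d$-attainable.

Take a linear image of the product of the sets in Lemmas 3 and 7. This shows that, for each $\lambda>0$, the set

$$
\big\{\big(x,\ \lambda(U(s\circ x)-v)\big):\ x\in\mathbb R^N,\ s\in\{\pm1\}^N,\ v\in\mathcal L_B\big\}\times\mathbb R^{1+M+b}
$$

is $d$-attainable. If $U(s\circ x)\in\mathcal L_B$ and $w\in\mathbb R^k$, its first factor contains $(x+s\circ U^Tw/\lambda,\ w)$. Letting $\lambda\to\infty$ proves the claim.

For $v\in\mathcal L_B$, the point $x-s\circ U^T(y_s-v)$ lies in $S_0$. Hence

$$
2^{b/c}\operatorname{dist}(x,S_0)\ \le\ \delta_b:=2^{b/c}\min_s\operatorname{dist}(y_s,\mathcal L_B)\ \le\ C\|x\|. \tag{4}
$$

From now on, $x$ and $B$ are independent and have standard Gaussian entries.

**Step 2: the limit $b\to\infty$.** For almost every $x$, all $y_s$ are nonzero, and $y_s$ is parallel to $y_{s'}$ only if $s'=\pm s$. Indeed, if they are parallel identically in $x$, then $s_is_i'=s_js_j'$ for all $i,j$ in different blocks, which forces $s'=\pm s$. Fix such an $x$ and a number $t>0$. Define

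$$
H=\{v\ne0:\ \operatorname{dist}(y_s,\mathbb Rv)\le t\,2^{-b/c}\text{ for some }s\}.
$$

The squared sine of the angle between $g\in\mathbb R^k$ and a fixed line has the $\mathrm{Beta}(c/2,1/2)$ law. As $\epsilon\to0$, the sine is therefore at most $\epsilon$ with probability $(\alpha+o(1))\epsilon^c$, where

$$
\alpha=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma(1+c/2)}.
$$

For large $b$, the set $H$ is a disjoint union of such angular neighborhoods of $2^{N-1}$ lines. Let $\nu$ count the $\sigma\in\{\pm1\}^b$ with $\sigma_1=1$ and $B\sigma\in H$. Then

$$
\mathbb E_B\,\nu=2^{b-1}\,\mathbb P(g\in H)\longrightarrow\Lambda t^c,\qquad\Lambda=\Lambda(x)=\frac\alpha4\sum_s\|y_s\|^{-c}.
$$

Take two distinct sign vectors with first entry $1$, and put $\rho=|\langle\sigma,\sigma'\rangle|/b\le1-2/b$. The covariance of $(B\sigma,B\sigma')/\sqrt b$ has eigenvalues $1\pm\rho$, each with multiplicity $k$. Its density is thus at most $\big(\frac{1+\rho}{1-\rho}\big)^{k/2}$ times the density of $N(0,(1+\rho)I_{2k})$. Since $H$ is invariant under scaling,

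$$
\mathbb P(B\sigma\in H,\ B\sigma'\in H)\le\Big(\frac{1+\rho}{1-\rho}\Big)^{k/2}\mathbb P(g\in H)^2 .
$$

The prefactor is always at most $b^{k/2}$, and it is $1+o(1)$ when $\rho\le b^{-1/3}$. By Hoeffding's inequality, the fraction of pairs with $\rho>b^{-1/3}$ is at most $2e^{-b^{1/3}/2}$. Therefore $\operatorname{Var}\nu\le\mathbb E\nu+o(1)(\mathbb E\nu)^2$.

If $\nu\ge1$, then $\delta_b\le t$. Chebyshev's inequality now yields

$$
\limsup_{b\to\infty}\mathbb P_B(\delta_b>t)\le\min\{1,(\Lambda t^c)^{-1}\}.
$$

By (4), this probability vanishes for $t>C\|x\|$, for every $b$. We may therefore apply the reverse Fatou lemma in $(x,t)$, and obtain

$$
\limsup_{b\to\infty}\mathbb E\,\delta_b^2\le\mathbb E\int_0^\infty2t\min\{1,(\Lambda t^c)^{-1}\}\,dt=\frac c{c-2}\,\mathbb E\,\Lambda^{-2/c}. \tag{5}
$$

**Step 3: the choice of $n$.** Write $\Lambda=\frac\alpha4\,2^NA_n$, where $A_n$ is the average of $\|y_s\|^{-c}$ over $s$. Take the blocks of $x$ from $k$ independent infinite Gaussian sequences. Almost surely, each block satisfies $n^{-1}\sum_ix_i^2\to1$ and $\max_i|x_i|/\sqrt n\to0$. By Lindeberg's theorem, the law of $y_s$ under uniform $s$ then tends to $N(0,I_k)$. Since $\|\cdot\|^{-c}$ is nonnegative and lower semicontinuous,

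$$
\liminf_{n\to\infty}\alpha A_n\ge\alpha\,\mathbb E\|g\|^{-c}=\alpha\,\frac{2^{-c/2}\sqrt\pi}{\Gamma(k/2)}=\frac{2^{-c/2}}{\Gamma(1+c/2)}\quad\text{almost surely}.
$$

By Jensen's inequality, $A_n^{-2/c}$ is at most the average of $\|y_s\|^2$, which equals $\|x\|^2/n$. These variables are uniformly integrable. We can therefore fix $n$ such that

$$
\mathbb E(\alpha A_n)^{-2/c}<\Big(1+\frac1c\Big)\,2\,\Gamma\Big(1+\frac c2\Big)^{2/c}.
$$

For all large $b$, (4) and (5) give

$$
\mathbb E\operatorname{dist}^2(x,S_0)\le\frac{c+1}{c-2}\,4^{(2-N-b)/c}\cdot2\,\Gamma\Big(1+\frac c2\Big)^{2/c}=\kappa_c\,c\,4^{-d/c}.
$$

Some fixed $B$ does at least as well as this average. Every large $d$ has the form $N+M+b+2$, which completes the proof. ∎

*End of the proof of Theorem 5.* Stirling's formula and $M=O(\log c)$ give $\kappa_c\to1/e$. Fix $c_0\ge3$. For $c\ge c_0$, write $c=\sum_jc_j$ with $c_0\le c_j<2c_0$, and set $d_j=\lfloor dc_j/c\rfloor$. Once $d/c$ is large enough in terms of $c_0$, Theorem 8 applies to every pair $(c_j,d_j)$.

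The product of the resulting cones with $\mathbb R^{d-\sum_jd_j}$ is a $d$-attainable cone in $\mathbb R^D$. Squared distances add over products, so Proposition 1 gives

$$
W(D,d)\le4^{1/c_0}\Big(\max_{c_0\le c'<2c_0}\kappa_{c'}\Big)\frac cD\,4^{-d/c}.
$$

The prefactor tends to $1/e$ as $c_0\to\infty$, which matches the lower bound in (3). ∎

## 4 Comparison with Linear Matrix Factorization

When $c$ is much larger than $d$, the relative error is close to one. It is then more informative to count how many principal components are needed to match QMF.

For a cone $\mathcal C\ne\{0\}$, let $\omega(x)=\sup\{\langle x,y\rangle:y\in\mathcal C,\ \|y\|=1\}$. Then $\omega^2$ is convex, and $\operatorname{dist}^2(x,\mathcal C)=\|x\|^2-\omega(x)^2$.

**Lemma 9.** *Let $H_n$ be the dimension of the space of restrictions to $\mathcal C$ of homogeneous polynomials of degree $n$. For $0<u<1$,*

$$
\mathbb E\,\omega(g)^2\le\Big(1+\frac1u\Big)\log\sum_{n\ge0}H_nu^n .
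$$

**Theorem 10.** *Let $X$ have $m$ independent $N(\mu,\Sigma)$ columns, and let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma$. With $K=\lceil3.5d+18Dr/m\rceil$,*

$$
\mathbb E\,Q_d(X)\ \ge\ m\sum_{i>K}\lambda_i\ \ge\ \mathbb E\,L_K(X).
$$

*Proof.* The second inequality follows by projecting onto the population principal subspace. For the first, assume $K<D$ and consider the cone $\mathcal C=\{RT(\Phi)\}\subseteq\mathbb R^{D\times m}$.

A form of degree $n$ on $\mathcal C$ is a polynomial that is homogeneous of degree $n$ in $R$ and has degree at most $2n$ in $\Phi$. For $0<w<1$, it follows that

$$
H_n\le\binom{n+Dr-1}{n}\binom{2n+dm}{dm}\le\binom{n+Dr-1}{n}w^{-2n}(1-w)^{-dm}.
$$

The last step bounds the number of monomials in $\Phi$ by the sum of $w^{\text{degree}-2n}$ over all monomials. For $u=vw^2$ with $0<v<1$, we obtain

$$
\sum_nH_nu^n\le(1-v)^{-Dr}(1-w)^{-dm}.
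$$

Take $w=0.55$ and $v=0.98$. Then $1+1/u<4.374$, $-\log(1-w)<0.799$ and $-\log(1-v)<3.913$. Lemma 9 gives

$$
\mathbb E\,\omega(G)^2\le3.5\,dm+18\,Dr\le Km. \tag{6}
$$

To treat a general covariance, we truncate its spectrum, as in reverse water-filling. Subtract $\mu$ and apply a linear contraction so that the covariance has eigenvalues $\min\{\lambda_i,\lambda_K\}$. Call the resulting matrix $X'$. Affine maps preserve quadratic maps, so $Q_d(X')\le Q_d(X)$.

Adding a suitable independent centered Gaussian matrix to $X'$ gives a matrix distributed as $\sqrt{\lambda_K}\,G$. By Jensen's inequality and (6), $\mathbb E\,\omega(X')^2\le\lambda_KKm$. Hence

$$
\mathbb E\,Q_d(X')=\mathbb E\|X'\|_{\rm F}^2-\mathbb E\,\omega(X')^2\ge m\Big(K\lambda_K+\sum_{i>K}\lambda_i\Big)-mK\lambda_K=m\sum_{i>K}\lambda_i .\qquad∎
$$

Both terms in $K$ have the right order.

**Proposition 11.**

1. *Let $D=n^2$ and $d=2n$, with $n$ sufficiently large. Then $\mathbb E\,Q_d(G)\le m(D-2.3d)$ for every $m$.*
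2. *For all $D$, $d$ and $m\ge r$, we have $\mathbb E\,Q_d(G)\le m\big(D-D(r-1)/m\big)$.*

For fixed $K\le D$, we have $\mathbb E\,L_K(G)/m\to D-K$ as $m\to\infty$. The comparison with PCA therefore fails if $3.5$ is replaced by any constant below $2.3$.

## 5 Consequences for Manifold Learning

**Overfitting in low codimension.** Consider a flat Gaussian patch of scale $h$ in $\mathbb R^{d+1}$, with isotropic Gaussian noise of level $0<\eta\le h$. The covariance has $d$ eigenvalues $h^2+\eta^2$ and one eigenvalue $\eta^2$. The true hyperplane has mean squared residual $\eta^2$. For $d\ge2$, Theorem 4 with $j=1$ gives

$$
\frac1m\,\mathbb E\,Q_d(X)\le16\cdot4^{-d}(h^2+2\eta^2)\qquad\text{for every }m.
$$

This is below $\eta^2/5$ once $d\ge\log_2(h/\eta)+4$. In that range, near-minimizers of (1) fit most of the normal noise, however many samples are used. This supports the use of regularization in [1]: a large neighborhood alone does not prevent overfitting.

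**Rates under spectral decay.** Suppose the data are Gaussian with $\lambda_i=i^{-a}$ for some $a>1$, and that $D\ge8d$ and $m\ge36Dr/d$. Then $K\le4d$, so

$$
4d\,(8d)^{-a}\le\frac1m\,\mathbb E\,Q_d(X)\le\frac1m\,\mathbb E\,L_d(X)\le\frac{d^{1-a}}{a-1}.
$$

QMF thus has the same rate as PCA on such data, although (2) leaves room for the rate $d^{2(1-a)}$.

## 6 Concluding Remarks

We have determined the worst-case error of unregularized QMF up to a universal factor, and its leading constant when both $c$ and $d/c$ are large.

Three questions remain open here. The first is the exact constant for fixed codimension. The second is the best constant in Theorem 10, which we have only placed between $2.3$ and $3.5$. The third is how much of the factor $4^{-d/c}$ survives under a fixed penalty on the quadratic coefficients.

## Appendix

### A Proof of Proposition 1

Part 1 holds because affine images and products of quadratic maps are quadratic. The function $\sqrt{Q_d}$ is the distance to a set, so it is $1$-Lipschitz. This gives part 2, and part 3 follows from part 2.

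For part 4, apply part 2 to $OS$, where $O$ is a uniformly random orthogonal matrix. Since $S$ is a cone,

$$
\mathbb E\operatorname{dist}^2(x,OS)=\frac{\|x\|^2}{D}\,\mathbb E\operatorname{dist}^2(g,S).
$$

Summing over the columns of $X$ completes the proof. ∎

### B Proof of Lemma 2

Append to $F$ the quadratic coordinates $t\,a_l(a_l-q)$ for $l\le M$ and $t(\sigma_i^2-1)$ for $i\le b$. Fix $q\ne0$, a vector $\varepsilon\in\{0,1\}^M$, a sign vector, and arbitrary target values for the appended coordinates.

The roots $0,q$ of $a_l(a_l-q)$ and the roots $\pm1$ of $\sigma_i^2-1$ are simple. For large $t$, the targets are therefore met exactly by real $a$ and $\sigma$ that converge to $q\varepsilon$ and to the prescribed signs as $t\to\infty$. Proposition 1(3) gives attainability of the part with $q\ne0$. A second application includes $q=0$. ∎

### C Proof of Lemma 3

Use the $N+1$ latent variables $\beta_1,\dots,\beta_N,\alpha_N$. Set $\beta_0=1$ and $\alpha_{i-1}=\alpha_i+\beta_i$ for $i=N,\dots,1$. With $w_i=t^{3^i-3}$, consider the quadratic map with coordinates

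$$
X_i=w_i\beta_{i-1}\alpha_{i-1}\quad(1\le i\le N+1),\qquad Y_i=w_i\beta_{i-1}(\alpha_i-\beta_i)\quad(1\le i\le N).
$$

Fix signs $s_1,\dots,s_N$ and nonzero numbers $x_1,\dots,x_{N+1}$, and let $t\to\infty$. Start from $\alpha_0=x_1$, and successively let $\alpha_i,\beta_i$ be the two roots of

$$
Z^2-\alpha_{i-1}Z+x_{i+1}/w_{i+1}.
$$

This choice respects $\alpha_{i-1}=\alpha_i+\beta_i$, and it gives $X_i=x_i$ for all $i$.

We check by induction that $\alpha_{i-1}$ is real, $\alpha_{i-1}=O(1)$ and $1/\alpha_{i-1}=O(w_i)$. This holds for $i=1$. If it holds for $i$, then

$$
\frac{x_{i+1}}{w_{i+1}\alpha_{i-1}^2}=O(w_i^2/w_{i+1})\to0.
$$

The two roots are therefore real, and their ratios to $\alpha_{i-1}$ tend to $1$ and $0$. Both are $O(1)$ and their product is $x_{i+1}/w_{i+1}$, so their reciprocals are $O(w_{i+1})$. This completes the induction.

Take $\alpha_i$ to be the root of larger magnitude if $s_i=1$, and the other root otherwise. Then $Y_i=x_i(\alpha_i-\beta_i)/\alpha_{i-1}\to s_ix_i$. Proposition 1(3) proves the lemma, first for nonzero coordinates and then for all coordinates. ∎

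### D Proof of Lemma 6

Put $t^2=1/(z^2-1)$ and $s^2=1+t^2$, so that $s/t=z$. Write $w=x+iy$. All integrals over $V$ use the $2n$-dimensional volume on its regular part.

**From distance to volume.** We use the mean value inequality on analytic sets: for an entire function $h$ and a point $w_0\in V$,

$$
\int_{V\cap B(w_0,\rho)}|h|^2\ge\frac{\pi^n\rho^{2n}}{n!}\,|h(w_0)|^2\qquad(\rho>0).
$$

This is the Lelong–Skoda monotonicity theorem [16] for the positive plurisubharmonic current $|h|^2[V]$.

Choose $h(w)=\exp\big(\langle w-w_0,g-w_0\rangle/2t^2\big)$, where the Hermitian product is linear in its first argument. Then

$$
e^{-\|w-g\|^2/2t^2}=e^{-\|g-w_0\|^2/2t^2}\,|h(w)|^2\,e^{-\|w-w_0\|^2/2t^2}.
$$

The last factor is a positive mixture of indicators of balls about $w_0$. Taking $w_0$ nearest to $g$ gives

$$
e^{-\operatorname{dist}^2(g,V)/2t^2}\le(2\pi t^2)^{-n}\int_Ve^{-\|w-g\|^2/2t^2}.
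$$

Averaging over the real Gaussian vector $g$, we obtain

$$
\mathbb E\,e^{-\operatorname{dist}^2(g,V)/2t^2}\le z^{-N}(2\pi t^2)^{-n}\int_V\exp\Big(-\frac{\|x\|^2}{2s^2}-\frac{\|y\|^2}{2t^2}\Big). \tag{7}
$$

**From volume to degree.** Let $\varphi$ be the density on $\mathbb C^n$ under which the real and imaginary parts are independent with laws $N(0,s^2I)$ and $N(0,t^2I)$. Let the columns of $J_w\in\mathbb C^{N\times n}$ form an orthonormal basis of the tangent space at $w$.

For a real $n\times N$ matrix $A$, each equation $Aw=\zeta$ has at most $\Delta$ isolated solutions in $V$. The area formula gives

$$
\int_V\varphi(Aw)\,|\det(AJ_w)|^2\le\Delta. \tag{8}
$$

Let $A$ be standard Gaussian, and put $P=I_N+xx^T/s^2+yy^T/t^2$. The weight $\varphi(Aw)$ has mean $(2\pi st)^{-n}(\det P)^{-n/2}$. Under the law tilted by this weight, the rows of $A$ are independent $N(0,P^{-1})$ vectors. Expanding the determinant then gives

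$$
\mathbb E\big[\varphi(Aw)\,|\det(AJ_w)|^2\big]=(2\pi st)^{-n}(\det P)^{-n/2}\;n!\,\det(J_w^*P^{-1}J_w).
$$

Since $P\succeq I$, eigenvalue interlacing gives $\det(J_w^*P^{-1}J_w)\ge1/\det P$. Also $\det P\le(1+\|x\|^2/s^2)(1+\|y\|^2/t^2)$. Averaging (8) therefore yields

$$
\int_V\Big[\Big(1+\frac{\|x\|^2}{s^2}\Big)\Big(1+\frac{\|y\|^2}{t^2}\Big)\Big]^{-n/2-1}\le\frac{(2\pi st)^n\Delta}{n!}.
$$

For $v\ge0$, we have $(1+v)^{n/2+1}e^{-v/2}\le(n+2)^{n/2+1}e^{-(n+1)/2}$. The integral in (7) is thus at most

$$
(2\pi st)^n\Delta\,\frac{(n+2)^{n+2}e^{-n-1}}{n!}\le(2\pi st)^n\Delta\,e\,(n+2)^2,
$$

where we used $(n+2)^{n+2}\le e^{n+2}(n+2)!$. Substituting into (7) proves the lemma. ∎

### E Proof of Lemma 7

Identify $\mathbb R^k$ with the polynomials of degree at most $c$ in a variable $Z$. Given $y\ne0$, choose $j\in\{0,\dots,c\}$ maximizing $|y(j)|$. Then

$$
y=y(j)\big(1+(Z-j)P(Z)\big)
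$$

for some $P$ of degree at most $c-1$. Because $\max_j|y(j)|$ is a norm, the coefficients of $P$ are bounded in magnitude by a constant $C_1=C_1(c)$.

Select $c$ disjoint groups $\sigma^{(0)},\dots,\sigma^{(c-1)}$ of $\lfloor b/c\rfloor$ entries of $\sigma$, and set $P_\sigma=C_1\sum_i\theta(\sigma^{(i)})Z^i$. This polynomial depends linearly on $\sigma$. Define the quadratic map

$$
F(q,a,\sigma)=a_MB\sigma+(q-a_M)+\Big((q-a_M)Z-\sum_{l<M}2^{l-1}a_l\Big)P_\sigma .
$$

Let $\mathcal L_B$ be the set of all values $F(q,q\varepsilon,\sigma)=qF(1,\varepsilon,\sigma)$, with $q\in\mathbb R$, $\varepsilon\in\{0,1\}^M$ and $\sigma\in\{\pm1\}^b$. It is a finite union of lines, and part 1 is Lemma 2. The choice $\varepsilon=(0,\dots,0,1)$ gives $qB\sigma$, which proves part 2.

For part 3, let $\varepsilon_M=0$ and let $\varepsilon_1,\dots,\varepsilon_{M-1}$ be the binary digits of $j$. This gives $q\big(1+(Z-j)P_\sigma\big)$. Take $q=y(j)$, and choose $\sigma$ so that each coefficient of $P_\sigma-P$ is at most $C_12^{-\lfloor b/c\rfloor}$ in magnitude. The resulting point of $\mathcal L_B$ is within $C(c)\,2^{-b/c}\|y\|$ of $y$. ∎

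### F Proof of Lemma 9

Let $h_n$ be the orthonormal Hermite polynomials for $N(0,1)$. For unit vectors $y$ and $y'$,

$$
\mathbb E\,h_n(\langle g,y\rangle)\,h_n(\langle g,y'\rangle)=\langle y,y'\rangle^n .
$$

As $y$ ranges over the unit vectors of $\mathcal C$, the polynomials $h_n(\langle\cdot,y\rangle)$ thus have the same Gram matrix as the tensors $y^{\otimes n}$. They have norm one and span a space of dimension $H_n$.

Let $K_n$ be the sum of the squares of an orthonormal basis of this space. Then $\mathbb E\,K_n(g)=H_n$. By the Cauchy–Schwarz inequality, $h_n(\langle g,y\rangle)^2\le K_n(g)$ for every unit $y\in\mathcal C$. Mehler's formula gives

$$
\exp\Big(\frac{u}{1+u}\langle g,y\rangle^2\Big)=\sqrt{1-u^2}\,\sum_nu^nh_n(\langle g,y\rangle)^2\le\sum_nu^nK_n(g).
$$

Take the supremum over $y$ and then the expectation. Jensen's inequality completes the proof. ∎

### G Proof of Proposition 11

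For part 2, choose $r$ latent points at which the vectors $\xi(\tau)$ are independent. Some quadratic map sends $r-1$ of them to the first $r-1$ columns of $G$, and the last one to $0$. Assigning all remaining columns to the last point gives expected error $(m-r+1)D$.

For part 1, identify $\mathbb R^D$ with the $n\times n$ matrices. Let $S$ consist of those supported on some monotone lattice path $\pi$ from $(1,1)$ to $(n,n)$.

**The set $S$ is $2n$-attainable.** Consider the quadratic maps $(u,v)\mapsto(t^{ij}u_iv_j)_{i,j}$. Fix a path $\pi$ and nonzero values $x_{ij}$ on it. The cells of $\pi$ form a spanning tree on the rows and columns. We can therefore solve both

$$
h(i,j):=ij+\alpha_i+\beta_j=0\qquad\text{and}\qquad u_i'v_j'=x_{ij}\qquad\text{for }(i,j)\in\pi.
$$

If $\pi$ passes from column $j-1$ to column $j$ in row $i_j$, then $h(i,j)-h(i,j-1)=i-i_j$. Along each row, $h$ thus increases strictly until the path is reached and decreases strictly after it. Hence $h<0$ off $\pi$.

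With $u_i=u_i't^{\alpha_i}$ and $v_j=v_j't^{\beta_j}$, the image has entries $t^{h(i,j)}u_i'v_j'$. It converges to the prescribed matrix as $t\to\infty$. By Proposition 1, $S$ is $2n$-attainable, and

$$
\frac1m\,\mathbb E\,Q_d(G)\le D-\mathbb E\max_\pi\sum_{(i,j)\in\pi}g_{ij}^2 . \tag{9}
$$

**Comparison with exponential weights.** For a scalar Gaussian $g$, let $\psi(t)=\mathbb E(g^2-t)_+$. The density $f$ of $g^2$ is log-convex. By Hölder's inequality, $\psi(t)=\int_0^\infty xf(t+x)\,dx$ is log-convex for $t\ge0$.

At $t_0=0.81$, we have $p:=\mathbb P(g^2>t_0)=0.36812\ldots$ and $\psi(t_0)=0.54889\ldots$. Put

$$
b=\psi(t_0)/p=1.4910\ldots,\qquad a=t_0+b\log p=-0.6801\ldots,
$$

and let $E$ be exponential with mean one. Since $\psi'(t_0)=-p$, the tangent to $\log\psi$ at $t_0$ gives

$$
\psi(t)\ge b\,e^{-(t-a)/b}=\mathbb E(a+bE-t)_+\qquad(t\ge0).
$$

The inequality $\psi(t)\ge\mathbb E(a+bE-t)_+$ extends to $t<0$, because there $\psi(t)=\psi(0)-t$ and the right side is $1$-Lipschitz. Thus $g^2$ dominates $a+bE$ in the increasing convex order.

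The maximum in (9) is increasing and convex in each weight, so we may replace the weights one at a time by independent copies of $a+bE$. Rost's theorem [17] states that, for independent exponential weights of mean one, $n^{-1}\max_\pi\sum_\pi E_{ij}\to4$ in probability. By Fatou's lemma,

$$
\mathbb E\max_\pi\sum_{(i,j)\in\pi}g_{ij}^2\ge(2n-1)a+(4-o(1))\,nb=(a+2b-o(1))\,d .
$$

Since $a+2b>2.301$, part 1 follows from (9). ∎
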